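# Instrumental Variable Estimation of Nonlinear Errors-in-Variables Models: How Rough Can the First Stage Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments can identify a nonlinear regression on a mismeasured variable without a model for the first stage, but the root $n$ theory of Schennach (2007) takes the first stage to be parametric. This paper asks how far that restriction can be relaxed. The first stage is an $s$-Hölder function of $d$ instruments, and the measurement error is restricted only through conditional moments.

Two thresholds emerge. For the probit model with an unknown first-stage error distribution, under moment and support conditions, root $n$ estimation is possible if and only if $s\ge d/4$. For polynomials satisfying a rank condition, with instruments whose density is only required to be bounded above, it is possible if and only if $s\ge d/6$, although the reduced form still requires $s\ge d/4$. Over such densities and for $s<d/6$, no smooth specification whose reduced form has nonvanishing torsion can be estimated faster than $n^{-5s/(4s+d)}$, even if the first-stage error has a known, compactly supported distribution. The polynomial models attain this rate when $s\le1$.

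## 1 Introduction

In a linear regression on a mismeasured variable, the first stage need not be estimated well: any function of the instruments that is correlated with the regressor will do. Nonlinear specifications are different. If $x$ is the mismeasured regressor and $w$ the vector of instruments, the available methods recover the regression function from

$$E[y|z]\quad\text{and}\quad E[xy|z],\qquad\text{where } z=X(w)=E[x|w]. \tag{1}$$

The first stage $X$ thus becomes the argument of nonlinear functions.

Hausman, Newey, Ichimura, and Powell (1991) introduced (1) for polynomials. Newey (2001) and Wang and Hsiao (2011) treated other specifications, and Schennach (2007) obtained general identification and root $n$ results by Fourier methods (see also Zinde-Walsh (2014)). Her identification argument leaves $X$ unrestricted, while her estimator assumes that $X$ is parametric.

General results on generated regressors (Hahn and Ridder (2013), Mammen, Rothe, and Schienle (2016)) rest on a linearization. This ordinarily calls for a first-stage error of order $o(n^{-1/4})$, which means $s>d/2$ for an $s$-Hölder function of $d$ variables. Moments that are orthogonal to second order (Mackey, Syrgkanis, and Zadik (2018), Bonhomme, Jochmans, and Weidner (2024), Bonhomme, Jochmans, Newey, and Weidner (2026)) tolerate an error of order $o(n^{-1/6})$, which means $s>d/4$. The value $d/4$ is also the familiar barrier for quadratic functionals and residual variances (Bickel and Ritov (1988), Robins, Li, Tchetgen, and van der Vaart (2008), Shen, Gao, Witten, and Han (2020)). We are not aware of a published lower bound on the first-stage smoothness needed in the errors-in-variables model.

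The present paper shows that the answer depends on the specification.

First, when $w$ and $z$ are well spread, $s\ge d/4$ suffices for root $n$ estimation of integrals of the functions (1) against compactly supported weights, provided these functions are smooth (Theorem 1). This cannot be improved. In the probit model, an explicit change in the distribution of the first-stage error hides a change in the intercept whenever $s<d/4$ (Theorem 4).

Second, polynomials satisfying a rank condition need only $s\ge d/6$ (Theorem 2). For $d/6\le s<d/4$, their coefficients are root $n$ estimable although the functions (1) that identify them are not (Corollary 1).

Third, for $s<d/6$ we prove the lower bound $n^{-5s/(4s+d)}$ for every smooth specification satisfying a torsion condition, with any known, compactly supported first-stage error (Theorem 3). This bound uses instrument densities that are bounded but vanish in places. Theorem 2 attains it when $s\le1$. Its proof perturbs the first stage on about $\log n$ scales at once.

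Several ingredients are borrowed. Close pairs of observations are used by Robins et al. (2008) and Shen et al. (2020), and the latter also use designs with gaps. Random bumps whose squares sum to one, combined with finitely valued responses, appear in Aronow and Lopatto (2026). Obtaining moment-matching priors by duality follows Lepski, Nemirovski, and Spokoiny (1999).

## 2 Review of Some Tools

We write $A\lesssim B$ when $A/B$ is bounded uniformly in $n$ and over the class of models under discussion, and $A\asymp B$ when the reverse also holds. All $O_p$ statements are uniform as well. The norm of a polynomial is the norm of its coefficients.

The Hölder norm $\|\cdot\|_s$ controls the derivatives up to order $k=\lceil s\rceil-1$ and the Hölder constant of exponent $s-k$ of those of order $k$. If $\ell\le1$ and the derivatives of $f$ of each order $i\le\lceil s\rceil$ are $O(A\ell^{-i})$, then $\|f\|_s\lesssim A\ell^{-s}$.

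**Definition 1** *A parameter is estimable at rate $\delta_n$ if some estimator has error $O_p(\delta_n)$. It cannot be estimated faster than $\delta_n$ if, for some $b>0$ and all large $n$, every estimator errs by at least $b\delta_n$ with probability at least $1/4$ under some model in the class.*

To prove the latter, it suffices to find two priors on the class, each fixing the parameter, whose parameter values differ by $2b\delta_n$ and whose laws for the sample are within total variation $1/2$. A small Kullback–Leibler divergence ensures this (Tsybakov (2009), Chapter 2).

**Definition 2** *The polarization $f[t_1,\dots,t_\nu]$ of a polynomial $f$ of degree at most $\nu$ is obtained by replacing each $t^k$ by the average of all products of $k$ distinct $t_l$.*

It is the only symmetric function that is affine in each argument and equals $f$ on the diagonal. Hence it commutes with translations, and

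$$f(t)=\sum_k a_k(t-z)^k,\quad \max_l|t_l-z|\le\varepsilon\quad\Longrightarrow\quad |f[t_1,\dots,t_\nu]|\le\sum_k|a_k|\varepsilon^k. \tag{2}$$

For independent random arguments, its expectation is the polarization at their means.

Finally, let $G=\{0,1/(2m),\dots,1\}$. Lagrange interpolation gives the following *grid inequality*. If a polynomial of degree at most $2m$ is bounded by $A$ on $z+\sigma G$, then its $k$-th derivative is $O(A\sigma^{-k})$ on $[z,z+2\sigma]$. The same holds in two variables.

## 3 The Reduced Form

We work with the model of Schennach (2007):

$$\begin{aligned}
y&=g(x^*,\theta)+\Delta y, & &E[\Delta y|w,u]=0,\\
x&=x^*+\Delta x, & &E[\Delta x|w,u,\Delta y]=0,\\
x^*&=X(w)-u, & &u\text{ independent of }w,\ E[u]=0.
\end{aligned}\tag{3}$$

Only $(x,y,w)$ is observed. With $z=X(w)$ and $V=(x,y,xy)^\top$, the model implies

$$E[V|w]=c(z)=(z,P(z),Q(z))^\top,$$

where $P(z)=E[g(z-u,\theta)]$ and $Q(z)=E[(z-u)g(z-u,\theta)]$. We call $(P,Q)$ the reduced form. The space curve $c$ has nonvanishing torsion wherever

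$$W=\det(c',c'',c''')=P''Q'''-P'''Q''$$

is nonzero. For a linear specification, $W$ vanishes identically.

**Assumption 1** *The sample is iid, $w$ has a density bounded by $C$ on $[0,1]^d$, $\|X\|_s\le C$, and $E[x^4+y^4|w]\le C$.*

No smoothness of the density is assumed. Estimators may depend on $s$ and on the constants defining the class.

For polynomials of degree $p\ge2$, let $\mathcal V$ be the space of pairs of polynomials $(A,B)$ with $\deg A\le p$ and $\deg(B-zA)\le p-1$. Let $\mathcal V^\circ$ be the subset on which $\deg A=p$.

**Lemma 1** *Let $g$ be a polynomial of degree $p\ge2$ with coefficients $\theta$.*

*(i) The reduced form lies in $\mathcal V^\circ$, and $\theta=\Theta(P,Q)$ for a smooth map $\Theta$ on $\mathcal V^\circ$ whose derivative in the direction $(P'',Q'')$ is zero.*

*(ii) On $\mathcal V^\circ$, $W$ is never the zero polynomial.*

*(iii) If $(P,Q)\in\mathcal V^\circ$ and $P'',Q''$ are coprime, the solutions $(A,B)\in\mathcal V$ of $P''B=Q''A$ are the multiples of $(P'',Q'')$.*

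**Proof.** Let $D=d/dz$, and let $K(\zeta)=\sum_{j=2}^{p+1}k_j\zeta^j$ be the truncated cumulant series of $-u$. Then $P=e^{K(D)}g$ and $Q=e^{K(D)}(zg)$, so that $Q-zP=K'(D)P$. For any element of $\mathcal V^\circ$, the last equation is a nonsingular triangular system for the $k_j$. Setting $g=e^{-K(D)}P$ then defines $\Theta$. Varying $k_2$ moves $(P,Q)$ in the direction $(P'',Q'')$ and leaves $g$ fixed, which proves (i).

If $\theta_p$ is the leading coefficient of $P$, that of $W$ is $p^2(p^2-1)\theta_p^2$. This proves (ii).

In (iii), coprimality gives $(A,B)=\lambda(P'',Q'')$ for a polynomial $\lambda$. Since $Q''-zP''=2P'+(Q-zP)''$ has degree exactly $p-1$, the pair is in $\mathcal V$ only if $\lambda$ is constant. ∎

The inversion in (i) is that of Hausman et al. (1991).

## 4 Semiparametric Estimation

### 4.1 Heuristic treatment

This subsection is for orientation and is not used in the proofs. Fluctuations of $X$ that are too fine to be resolved act like noise. If their variance near $z$ is $2\lambda(z)$, they displace $c(z)$ by about $\lambda(z)c''(z)$. This vector lies in the osculating plane of the curve, spanned by $c'$ and $c''$.

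A change of $(\theta,\text{law of }u)$ that moves the curve within its osculating planes can therefore be hidden by a second-order effect. Any other change requires a third-order effect. Neighboring observations are $n^{-1/d}$ apart, so these effects have sizes $n^{-2s/d}$ and $n^{-3s/d}$. Comparison with $n^{-1/2}$ suggests the thresholds $d/4$ and $d/6$.

By Lemma 1, for a polynomial with $P'',Q''$ coprime, the only change of the first kind is a change in the variance of $u$, which leaves $\theta$ fixed. We shall see that the probit model behaves differently.

### 4.2 Clusters of observations

Retain a Poisson$(n/4)$ number of observations from the first half of the sample, which is possible with probability tending to one. Partition $[0,1]^d$ into cubes of side $H=1/\lceil n^{1/d}\rceil$. Distinct cubes then contain independent data. Fix an integer $\nu$, and order the observations in each cube as in the sample.

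*Type I.* Let $q_s$ be the dimension of the space of polynomials in $w$ of degree below $s$. A cube is a cluster if it contains exactly $1+\nu q_s$ observations and satisfies the following condition. Call the first observation $(V_0,w_0)$, and split the others into $\nu$ successive groups of size $q_s$. After rescaling to the unit cube, each group's interpolation determinant must exceed a small constant in absolute value. Let $\tilde X_l$ be the value at $w_0$ of the polynomial interpolating $x$ in group $l$. For this type, set $h=H$.

*Type II* ($s\le1$). Divide each cube into subcubes of side $h$. A cube is a cluster if it contains exactly $\nu+2$ observations, the first two of which, $(V_0,w_0)$ and $(V_1,w_1)$, share a subcube. Let $\tilde X_1,\dots,\tilde X_\nu$ be the remaining values of $x$.

**Lemma 2** *Let Assumption 1 hold, fix $b>0$, and take the determinant threshold small enough. Every cube is a cluster with probability $\lesssim(h/H)^d$, and a cube of mass at least $bH^d$ is one with probability $\asymp(h/H)^d$. Given the instruments, $V_0$, $V_1$ (if present) and the $\tilde X_l$ are independent. The $\tilde X_l$ have bounded fourth moments and means $X(w_0)+O(H^s)$, and $X(w_1)=X(w_0)+O(h^s)$.*

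**Proof.** In a cube of mass at least $bH^d$, the required count has probability bounded below, and the rescaled conditional density is at most $C/b$. The determinant is a nonzero polynomial, so it is rarely small. By the Cauchy–Schwarz inequality, two points share a subcube with probability at least $(h/H)^d$. For the upper bound, the expected number of pairs in a cube that share a subcube is $O(n^2H^dh^d)$. The interpolation weights are bounded and reproduce the Taylor polynomial of $X$ at $w_0$, which gives the remaining statements. ∎

### 4.3 General case

Schennach's moment conditions are built from integrals $\int rP$ and $\int rQ$ with known weights $r$. We consider weights that vanish outside a compact interval $I$.

**Assumption 2** *The density of $w$ is at least $1/C$ on $[0,1]^d$, and $\Pr(z\in I')\ge|I'|/C$ for every subinterval $I'$ of $I$.*

**Theorem 1** *Let Assumptions 1 and 2 hold with $s\ge d/4$, and let the derivatives of $P$ and $Q$ of each order be bounded by given constants on a given neighborhood of $I$. For every bounded $r$, the integrals $\int_IrP$ and $\int_IrQ$ are estimable at rate $n^{-1/2}$.*

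The proof is in the Appendix. A preliminary estimate of $X$ is used only to sort clusters into bins, so a very slow rate for it suffices.

### 4.4 Polynomial case

**Assumption 3** *The function $g$ is a polynomial of degree $p\ge2$. The reduced form lies in a known compact set $\mathcal K\subset\mathcal V^\circ$ on which $P''$ and $Q''$ are coprime. With $v(z)=(1,z,\dots,z^{6p})^\top$, the smallest eigenvalue of $E[v(z)v(z)^\top]$ is at least $1/C$.*

Coprimality is the rank condition. It is automatic for quadratics. It also holds for the cubic in Schennach's simulations, where $P''=-3z$ and $Q''=1/2-6z^2$.

For a candidate $(\tilde P,\tilde Q)\in\mathcal K$ and a real $t$, define the following affine functions of $V$, with all polynomials evaluated at $t$:

$$\ell_1=x-t,\qquad A=y-\tilde P-\tilde P'\ell_1,\qquad B=xy-\tilde Q-\tilde Q'\ell_1,$$

$$\ell_2=2(\tilde Q'''A-\tilde P'''B),\qquad \ell_3=6(\tilde P''B-\tilde Q''A).$$

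If $s\ge d/6$, replace $s$ by $d/6$, use clusters of type I, and set

$$T_2=\ell_2(V_0),\qquad T_3=\tilde W^2\ell_3(V_0).$$

If $s<d/6$ and $s\le1$, use clusters of type II with $H/h=\lceil n^{(d-6s)/(d(4s+d))}\rceil$, and set

$$\begin{aligned}
T_2&=\tfrac12\{\ell_2(V_0)+\ell_2(V_1)\}-\tilde W\ell_1(V_0)\ell_1(V_1),\\
T_3&=\tfrac12\tilde W^2\{\ell_3(V_0)+\ell_3(V_1)-\ell_1(V_0)\ell_2(V_1)-\ell_1(V_1)\ell_2(V_0)\}-\tfrac14\tilde W'\ell_2(V_0)\ell_2(V_1).
\end{aligned}$$

These are polynomials in $t$ of degree at most $6p$. With $\nu=12p$ and $N=n(h/H)^d$, let

$$M_k=N^{-1}\sum_{\text{clusters}}(vT_k)[\tilde X_1,\dots,\tilde X_\nu],\qquad k=2,3.$$

The estimator $\hat\theta$ is the value of $\Theta$ at a minimizer of $H^s|M_2|+|M_3|$ over $\mathcal K$.

**Theorem 2** *Under Assumptions 1 and 3, $\hat\theta-\theta=O_p(n^{-1/2})$ if $s\ge d/6$, and $\hat\theta-\theta=O_p(n^{-5s/(4s+d)})$ if $s<d/6$ and $s\le1$.*

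**Proof.** Put $\varepsilon=H^s$, $\sigma=h^s$ and $\delta=\varepsilon\sigma^2$. In both cases $\delta$ has the order of the claimed rate, and

$$N^{-1/2}\asymp\delta,\qquad\sigma\le\varepsilon,\qquad\varepsilon^4\lesssim\sigma^2.$$

*Design.* By Lemma 2 there are $O_p(N)$ clusters. Let $\Sigma=N^{-1}\sum v(X(w_0))v(X(w_0))^\top$. Replacing each $w_0$ by the center of its cube changes $\Sigma$ by $o_p(1)$. The resulting entries have variance $O(1/N)$. Cubes of mass below $bH^d$ have total mass at most $b$, and every cube has mass $O(1/n)$. The mean of the resulting matrix therefore dominates a positive multiple of $E[vv^\top]+O(b)+o(1)$. Taking $b$ small gives $\Sigma^{-1}=O_p(1)$.

*Noise.* Each $M_k$ is a polynomial of bounded degree in the coefficients of the candidate. Given the instruments, each of its coefficients is $N^{-1}$ times a sum of independent terms with bounded variance. Hence $M_k$ is within $O_p(\delta)$ of its conditional mean, uniformly over $\mathcal K$. That mean is obtained by replacing $V_0$, $V_1$ and the $\tilde X_l$ by their means.

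*Bias.* At the true reduced form, Taylor's formula gives

$$\ell_2(c(t+e))=We^2+O(e^4),\qquad \ell_3(c(t+e))=We^3+\tfrac14W'e^4+O(e^5).$$

For type II, write $e_i=X(w_i)-t$. The means of $T_2$ and $T_3$ are then

$$\tfrac12W(e_0-e_1)^2+O_4,\qquad (e_0-e_1)^2\left\{\tfrac12W^3(e_0+e_1)+\tfrac18W^2W'(e_0+e_1)^2\right\}+O_5,$$

where $O_k$ is a polynomial in $(e_0,e_1,t)$ whose terms have degree at least $k$ in $(e_0,e_1)$. Expand in powers of $t-X(w_0)$ and $X(w_1)-X(w_0)$, and apply (2). Each cluster contributes a mean of $O(\sigma^2+\varepsilon^4)=O(\sigma^2)$ for $k=2$, and $O(\sigma^2\varepsilon+\varepsilon^5)=O(\delta)$ for $k=3$. For type I the means are $O(\varepsilon^2)$ and $O(\varepsilon^3)$, which are the same bounds.

The criterion is thus $O_p(\delta)$ at the truth. At the minimizer, therefore, $M_2=O_p(\sigma^2)$ and $M_3=O_p(\delta)$.

*Inversion.* Let $(\tilde P,\tilde Q)$ be the minimizer and $\Delta=(\Delta_P,\Delta_Q)=(P-\tilde P,Q-\tilde Q)$. Put

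$$U_2=2(\tilde Q'''\Delta_P-\tilde P'''\Delta_Q),\qquad U_3=6(\tilde P''\Delta_Q-\tilde Q''\Delta_P).$$

Passing from the truth to the candidate changes the mean of $vT_k$ by a polynomial in $(X(w_0),X(w_1),t)$ with coefficients $O(|\Delta|)$. Up to $O(\varepsilon|\Delta|)$, its polarization equals its value when all arguments are $X(w_0)$. This value is $vU_2$ for $k=2$. For $k=3$ it is $v\tilde W^2U_3$ for type I and $v(\tilde W^2U_3-\tilde W'U_2^2/4)$ for type II.

The scalar factors have degree at most $6p$, so the normalized sum over clusters multiplies their coefficient vectors by $\Sigma$. By Lemma 1(ii) and compactness, multiplication by $\tilde W$ is bounded below in norm. Since $\sigma^4\le\delta$ and $\Delta$ is bounded, we obtain

$$|U_2|=O_p(\sigma^2+\varepsilon|\Delta|),\qquad |U_3|=O_p(\delta+\varepsilon|\Delta|).$$

The identity $\tilde W\Delta=\tfrac12U_2(\tilde P'',\tilde Q'')+\tfrac16U_3(\tilde P''',\tilde Q''')$ now gives $|\Delta|=O_p(\sigma^2)$, and then $|U_3|=O_p(\delta)$. By Lemma 1(iii) and compactness, $\Delta$ is within $O_p(\delta)$ of a multiple of $(\tilde P'',\tilde Q'')$. By Lemma 1(i), $\theta-\hat\theta=O_p(\delta+|\Delta|^2)=O_p(\delta)$. ∎

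## 5 Lower Bounds

### 5.1 A submodel with four outcomes

Suppose that $u$ and $z$ are bounded, and choose $M$ with $|x^*|,|g(x^*,\theta)|\le M/2$. Given $(w,u)$, let $x$ and $y$ be independent, with values $\pm M$ and means $x^*$ and $g(x^*,\theta)$. Model (3) holds, and

$$\Pr(x,y|w)=\tfrac14\left\{1+M^{-2}xz+M^{-2}yP(z)+M^{-4}xyQ(z)\right\}\ge\tfrac1{16}.$$

More generally, a *four-point submodel* is one in which $(x,y)$ takes four values, with probabilities that are fixed affine functions of $c(z)$ and are bounded below.

Consider two mixtures of such models for $k$ observations with given instruments. If their probabilities for each of the $4^k$ outcomes differ by at most $D$, the chi-square bound gives

$$\mathrm{KL}\le C_1^kD^2 \tag{4}$$

for a constant $C_1$. The value of $C_1$ may change from one occurrence to the next.

### 5.2 Changes within the osculating plane

Let $I^+$ be a compact interval containing $I$ in its interior.

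**Lemma 3** *Let $s<d/4$, $h=n^{-2/(4s+d)}$ and $\sigma=ah^s$. Let $c_0,c_1$ be the curves of two models, depending on $n$, in a common four-point submodel. Suppose that on $I^+$*

$$c_1-c_0=\sigma^2\lambda c_0''+\sigma^3\varrho,$$

*where $c_0,\lambda,\varrho$ have derivatives of each order bounded uniformly in $n$, and $|\det(c_0',c_0'',c_0''')|$ is bounded below. There are constants $a,\eta>0$ such that the following holds for large $n$ if $|\lambda|+|\varrho|\le\eta$. For uniform $w$, there are priors on $X$ under which the two sample laws are within total variation $1/2$. Every $X$ in their supports takes values in $I^+$ and satisfies Assumptions 1 and 2 with a fixed $C$.*

The proof is in the Appendix. A parameter that differs by a multiple of $\sigma^2$ between the two models cannot be estimated faster than $n^{-4s/(4s+d)}$.

### 5.3 Arbitrary changes

**Assumption 4** *The function $g$ is infinitely differentiable in $(x^*,\theta)$, and $u$ has a known distribution with compact support. The set $\mathcal D\subset[0,1]^d$ is a finite union of disjoint closed cubes of equal size. The function $X_0$ is smooth and, if $s\ge1$, constant on each of these cubes. At an interior parameter value $\theta^0$, $W(X_0(w))\ne0$ on $\mathcal D$.*

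**Theorem 3** *Let Assumption 4 hold, let $s<d/6$, and fix $\eta>0$. Consider the four-point submodel with $|\theta-\theta^0|\le\eta$, $\|X-X_0\|_s\le\eta$, and a density of $w$ at most twice the uniform density on $\mathcal D$. No coordinate of $\theta$ can be estimated faster than $n^{-5s/(4s+d)}$, even if the density of $w$ is known.*

The least favorable density depends on $n$ and has gaps. The prior on $X$ correlates coarse fluctuations with the variance of fine ones. Such a correlation could be detected at a neighboring pair of scales unless it is offset there, and the offset must be offset in turn. The proof, in the Appendix, obtains the whole chain from one telescoping inequality.

## 6 Examples

### 6.1 Polynomial model

**Corollary 1** *Consider the class defined by Assumptions 1 and 3. Suppose that $\mathcal K$ contains a neighborhood in $\mathcal V$ of the reduced form of some model with bounded $u$, and that $C$ is large enough.*

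*(i) The parameter $\theta$ is root $n$ estimable if and only if $s\ge d/6$.*

*(ii) If $s<d/6$ and $s\le1$, its minimax rate is $n^{-5s/(4s+d)}$.*

*(iii) If $s<d/4$, neither the variance of $u$ nor the polynomial $P$ can be estimated faster than $n^{-4s/(4s+d)}$.*

**Proof.** Let $X_0$ take $6p+1$ distinct values, none a zero of $W$, on as many cubes. The design used for Theorem 3 gives these cubes equal mass, so its models belong to the class. Parts (i) and (ii) follow from Theorems 2 and 3.

For (iii), take $I^+$ free of zeros of $W$. Add to $u$ an independent variable equal to $\pm\sqrt{2\lambda}\,\sigma$ with equal probabilities, where $\lambda$ is a small constant. Then $c_1-c_0=\sigma^2\lambda c_0''+O(\sigma^4)$, and Lemma 3 applies. ∎

### 6.2 Probit

Let $y$ be binary and $g(x^*,\theta)=\Phi(\theta_1+\theta_2x^*)$, where $\Phi$ is the standard normal distribution function, with density $\phi$.

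**Theorem 4** *Consider the probit models satisfying Assumptions 1 and 2, with $|\theta_1|\le C$, $1/C\le\theta_2\le C$ and $E[e^{|u|}]\le C$, where $C$ is large enough. Then $\theta$ is root $n$ estimable if and only if $s\ge d/4$. For $s<d/4$, $\theta_1$ cannot be estimated faster than $n^{-4s/(4s+d)}$.*

**Proof.** Write $\alpha=\theta_1/\theta_2$ and $\beta=\theta_2^{-2}$.

*Sufficiency.* The equation $\beta g''+(x^*+\alpha)g'=0$ implies

$$Q'-P+\alpha P'+\beta P''=0.$$

Integrate it against smooth functions supported inside $I$. After integration by parts, this gives linear equations for $(\alpha,\beta)$ whose coefficients are root $n$ estimable by Theorem 1.

The functions $P'$ and $P''$ are linearly independent on $I$, because $P'$ is an analytic probability density on $\mathbb R$ and so is not an exponential. The set of values of $(\theta,\text{law of }u)$ is weakly compact. Finitely many test functions therefore give a system of uniformly full rank, and least squares is root $n$ consistent.

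*Necessity.* Take $\beta=1/2$. When $u\sim N(0,1/2)$, the reduced form is

$$F_\alpha(z)=\left(\Phi(z+\alpha),\ z\Phi(z+\alpha)+\tfrac12\phi(z+\alpha)\right).$$

At $\alpha=0$, direct calculation gives

$$\partial_\alpha F=(\phi,\ \tfrac12z\phi),\qquad F'=(\phi,\ \Phi+\tfrac12z\phi),\qquad F''=\phi\cdot(-z,\ \tfrac12(3-z^2)),$$

$$\int_0^\infty F(z-v)\,dv=(z\Phi+\phi,\ \tfrac12z^2\Phi+\tfrac12z\phi),\qquad W=\tfrac12(3+z^2)\phi^2>0.$$

It follows that

$$\tfrac12\partial_\alpha F-\tfrac32F'+\int_0^\infty F(z-v)\,dv=-\frac{\Phi}{\phi}\,F''. \tag{5}$$

Thus a change of intercept, a shift of $u$ and a thin uniform layer of mass together move the curve within its osculating planes.

Let $\tau=\eta'\sigma^2$ for a small constant $\eta'$, and put $R=(\log n)^{2/3}$ and $\pi=\tau R$. In both models, $u$ is the sum of a $N(0,1/2)$ variable and an independent variable $v-E[v]$.

- In model 1, $\alpha=\tau/2$. The variable $v$ equals $3\tau/2$ with probability $1-\pi$, and is otherwise uniform on $[0,R]$.
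- In model 0, $\alpha=0$. The variable $v$ equals $0$ with probability $1-\pi$, and otherwise equals $R/2+3(1-\pi)/(2R)$.

The two models have the same $\bar v=E[v]=o(1)$. Since $\pi e^R\to0$, the moment $E[e^{|u|}]$ stays bounded. On $I^+$, values $v\ge R/2$ contribute $O(1/n)$ to the reduced forms and to the integral in (5), and likewise to their derivatives. Hence (5) yields

$$c_1-c_0=-\tau\,(\Phi/\phi)(z+\bar v)\,c_0''+O(\tau^2R+1/n).$$

The remainder and its derivatives are $o(\sigma^3)$, as Lemma 3 requires.

It remains to produce a four-point submodel, since $u$ is unbounded. The probability $P(z)$ is bounded away from 0 and 1. Therefore $\mu=E[x^*|w,y]$ is bounded, say by $M/2$. Given $(w,y)$, draw $x^\circ\in\{\pm M\}$ with mean $\mu$, independently of $u$. Since $\mu$ equals $Q/P$ or $(z-Q)/(1-P)$, the law of $(x^\circ,y)$ is affine in $c(z)$ and bounded below.

Let $\zeta=x^*-\mu$. Its conditional exponential moment is bounded, so $E[(\pm\zeta-k)_+|w,y]\lesssim e^{-k}$ for $k\ge0$. A Laplace variable $e$ of scale $b$ has $E(\pm e-k)_+=\tfrac b2\exp(-k/b)$. Both variables have mean zero, so for a large fixed $b$ the latter dominates $\zeta$ in convex order, given $(w,y)$.

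Convex domination is equivalent to the existence of a martingale coupling (Strassen (1965)), and the coupling can be chosen measurably in the conditioning variables (Leskelä and Vihola (2017)). We may thus draw $e$, conditionally independently of $x^\circ$, so that it is Laplace given $(w,y)$ and $E[e|w,y,u]=\zeta$. Then $x=x^\circ+e$ satisfies (3) and Assumption 1. It is obtained from $x^\circ$ by adding independent noise, which cannot increase total variation. Lemma 3 completes the proof. ∎

## 7 Conclusion

The parametric first stage can be replaced by a rough nonparametric one, and the permissible roughness depends on the specification. In the classes studied here, the exact threshold is $d/4$ for the probit model and $d/6$ for polynomials satisfying the rank condition.

Some questions remain. We have only lower bounds on the rate for polynomials when $1<s<d/6$, which requires $d\ge7$, and for the probit model when $s<d/4$. Theorem 3 does not cover instrument densities bounded away from zero. All the lower bounds use the freedom that (3) leaves to the conditional law of $\Delta x$, and need not hold if the measurement error is fully independent of the other variables. Finally, the estimators are designed to establish rates and make no attempt at efficiency.

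## A Proofs

**Proof of Theorem 1.** We may take $s=d/4$, so that $H^{2s}\asymp n^{-1/2}$. We treat $P$. For $Q$, replace $y$ by $xy$.

On the second half of the sample, let $\hat X$ be the average of $x$ over cubes of side about $n^{-1/(2d)}$. Each contains of order $n^{1/2}$ observations with probability tending to one. A fourth-moment bound and a union bound give $\sup|\hat X-X|\le n^{-\zeta}$ with probability tending to one, for a fixed $0<\zeta<\min\{1/8,\min(s,1)/(2d)\}$.

Fix $\nu$ with $1/(2\nu+2)<\zeta$, and let $K=\lfloor n^{1/(2\nu+2)}\rfloor$. Divide $I$ into $K$ equal bins $I_k$ with centers $t_k$. Divide each bin into $2\nu+1$ equal parts, and keep the $\nu+1$ odd-numbered parts.

By Assumption 2, for each part there are $\gtrsim n/K$ cubes of side $H$ on which $\hat X$ stays in that part. By Lemma 2 and a Chernoff bound, with probability tending to one every part contains $\hat X(w_0)$ for at least $n_1\asymp n/K$ clusters of type I. Keep exactly $n_1$ for each part. Condition on the instruments and on $\hat X$.

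For a polynomial $f$ of degree at most $\nu$, let $f^\sharp$ be the polarization at $(\tilde X_l)$ of

$$t\mapsto f(t)+f'(t)(x_0-t).$$

By (2), its mean is $f(X(w_0))+O(|f|n^{-1/2})$. Its fourth moment is $O(|f|^4)$.

Let $b_k(t)=(K^i(t-t_k)^i)_{0\le i\le\nu}$. Let $G_k$ be the square matrix whose rows are the averages of $(b_k^\sharp)^\top$ over the kept parts of $I_k$, and let $Y_k$ contain the corresponding averages of $y_0$. The estimator is

$$\sum_ka_k^\top G_k^{-1}Y_k,\qquad a_k=\int_{I_k}rb_k=O(1/K).$$

The rows of $\bar G_k=E[G_k]$ are averages of $b_k(X(w_0))^\top$, up to $O(K^\nu n^{-1/2})=O(1/K)$. Up to $o(1)$, its determinant is an average of Vandermonde determinants at ordered, uniformly separated points. Hence $\bar G_k^{-1}$ is bounded. Also,

$$E|G_k-\bar G_k|^4\lesssim K^{4\nu}(K/n)^2\lesssim K^{-2}.$$

All the $G_k^{-1}$ are therefore bounded with probability tending to one.

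Let $b_k^\top\beta_k$ be the Taylor polynomial of $P$ at $t_k$. As a polynomial in $t$ it has bounded coefficients, and its error within $O(1/K)$ of $t_k$ is $O(K^{-\nu-1})=O(n^{-1/2})$. The vectors $e_k=Y_k-G_k\beta_k$ are thus independent, with means $O(n^{-1/2})$ and variances $O(K/n)$.

Up to $O(n^{-1/2})$, the estimation error is $\sum_ka_k^\top G_k^{-1}e_k$. With $\bar G_k$ in place of $G_k$, this sum has mean $O(n^{-1/2})$ and variance $O(1/n)$. The replacement costs at most a constant times $\sum_k|a_k||G_k-\bar G_k||e_k|$, whose expectation is $O(K^{-1/2}(K/n)^{1/2})=O(n^{-1/2})$. ∎

**Proof of Lemma 3.** Choose a smooth, compactly supported $\psi$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)^2=1$. Let

$$Y(w)=\sum_j\psi(w/h-j)\xi_j,$$

with the $\xi_j$ iid uniform on $[-1,1]$. The variable $Y$ is bounded and has mean zero. Its weights form a unit vector of bounded dimension. By compactness, $(E[Y^{i+k}])_{0\le i,k\le2}$ is uniformly positive definite.

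Let $t_0$ be an affine function of the first coordinate $w^{(1)}$, whose range contains a neighborhood of $I$ and lies in the interior of $I^+$. Put $t=t_0+A\sigma\sin(w^{(1)}/h)$ for a large constant $A$. In model 1, let $X=t+\sigma Y$. In model 0, let

$$X=t+\sigma Y_b,\qquad Y_b=Y+b_0+b_1Y+b_2Y^2,$$

where $b=b(t,w/h)$ is to solve

$$E[c_0(t+\sigma Y_b)]=E[c_1(t+\sigma Y)]. \tag{6}$$

Subtract $c_0(t)$ and use the basis $\sigma^kc_0^{(k)}(t)/k!$, $k=1,2,3$. Since $E[Y]=0$, we have $E[(\lambda c_0'')(t+\sigma Y)]=\lambda(t)c_0''(t)+O(\sigma^2)$. Equation (6) therefore becomes

$$E[Y_b^k]=E[Y^k]+O(\sigma+\eta),\qquad k=1,2,3.$$

The remainders have bounded derivatives in $(b,t,w/h)$, and their dependence on $b$ is $O(\sigma)$. The Jacobian of the left side at $b=0$ is $(kE[Y^{k-1+i}])$, which is uniformly invertible. For small $\eta$ and large $n$, the implicit function theorem gives a small solution with bounded derivatives. In both models, then, $\|X-t_0\|_s\lesssim\sigma h^{-s}=a$.

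To verify Assumption 2, take $A$ with $|Y|,|Y_b|\le A/2$. Along a line in the first coordinate direction, $X$ has slope $O(1+\sigma/h)$. It takes each value $z\in I$ at least once. It also takes it in each period of the sine on which $|t_0-z|<A\sigma/2$. The number of solutions is thus $\gtrsim1+\sigma/h$, and a change of variables gives $\Pr(z\in I')\gtrsim|I'|$.

Now link two observations when they involve a common $\xi_j$. Given the instruments, distinct connected components have independent outcomes. By (6), a single observation has the same law in both models. In a component of size $k\ge2$, each outcome probability is within $O(\sigma)$ of its prior mean. Expanding the product around these common means, the linear terms vanish, so the joint probabilities differ by $O(2^k\sigma^2)$.

Counting spanning trees, the expected number of components of size $k$ is at most

$$\binom nk k^{k-2}(C_1h^d)^{k-1}\lesssim n(C_1nh^d)^{k-1}.$$

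Since $nh^d\to0$, (4) bounds the total divergence by $O(\sigma^4n^2h^d)=O(a^4)$. This is small when $a$ is small. ∎

**Proof of Theorem 3.**

*Step 1: Scales.* Partition $\mathcal D$ into cubes of side $H\asymp n^{-1/d}$. Choose $J$ with $32^J\asymp n^{(d-6s)/(d(4s+d))}$, and set

$$h=32^{-J}H,\qquad H_j=8^{-j}H,\qquad h_j=4^jh,$$

so that $h_J=H_J$.

We form nested generations of cubes: coarse generations $0,\dots,J-1$, followed by fine generations $J,\dots,0$. The partition above is coarse generation 0. The *core* of a cube with index $j$ is the concentric cube whose side is reduced by the factor $1-2^{-j/20}/A$, where $A$ is a large constant. Each generation is obtained by dividing the cores of the previous one, into $8^d$ cubes if that one is coarse and into $4^d$ if it is fine. The sides are comparable to $H_j$ and $h_j$, respectively. Cubes of coarse generation $J-1$ are called *blocks*.

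Let $w$ be uniform on the cores of the last generation. For large $A$ these fill at least half of $\mathcal D$.

For a small constant $a$, define

$$\varepsilon_j=a(2^{-j/10}H_j)^s,\qquad\sigma_j=a(2^{-j/10}h_j)^s,\qquad\delta=\varepsilon_0\sigma_0^2.$$

The $\varepsilon_j$ decrease geometrically to $\varepsilon_J=\sigma_J$, and the $\sigma_j$ increase geometrically to the same value. Moreover,

$$\varepsilon_j\sigma_j^2=2^{0.7js}\delta,\qquad\delta\asymp a^3n^{-5s/(4s+d)},\qquad n\delta^2(h/H)^d\asymp a^6. \tag{7}$$

For large $n$, the implied constants below do not depend on $a$.

*Step 2: Form of the priors.* Each cube carries a smooth bump that equals one on its core and vanishes outside the cube. Using the bumps of coarse generation 0, first replace $X_0$ on each core by its value $t$ at the center. This costs $O(H^{1-s})$ in Hölder norm if $s<1$, and nothing if $s\ge1$. The construction is then carried out independently in the cubes of that generation. Fix one of them.

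Let $c_\tau$ be the Taylor polynomial of degree $m\ge3$ at $t$ of the curve for $\theta^0+\tau e$, where $e$ is a coordinate vector. All values of $X$ below are within $O(\varepsilon_0)$ of $t$. For $m$ large, using $c_\tau$ in place of the true curve changes the sample law by $O(1/n)$ in total variation. We therefore work with $c_\tau$. Near $t$, the vectors $c_\tau',c_\tau'',c_\tau'''$ form a basis, uniformly in $t$ and in small $\tau$.

Give each coarse cube an independent uniform label in $G=\{0,1/(2m),\dots,1\}$. A block then inherits labels $\xi=(\xi_0,\dots,\xi_{J-1})$ and a level

$$z_\xi=t+\sum_{j<J}\varepsilon_j\xi_j.$$

Given all these labels, each block independently draws a type $j\in\{0,\dots,J\}$ and a pair $\gamma^\pm\in G$, from a law that may depend on $\xi$. Each cube of fine generation $j$ in the block then chooses by a fair coin between the values

$$z^\pm=z_\xi+\sigma_j\gamma^\pm.$$

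Summing the corresponding multiples of the bumps defines an $X$ with these values on the support of $w$. A generation with index $j$ contributes $O(a2^{-js/20})$ to its Hölder norm. Hence $\|X-X_0\|_s\le\eta$ for small $a$ and large $n$.

A prior is thus specified by a law for $(\xi,j,\gamma^+,\gamma^-)$ under which $\xi$ is uniform. Let $\Pi$ make all coordinates independent, with $\gamma^\pm$ uniform and type $j$ having probability $\pi_j\propto2^{-js/2}$. Write

$$\mu_\tau=\tfrac12\{c_\tau(z^+)+c_\tau(z^-)\},\qquad\omega_\tau=\tfrac12\{c_\tau(z^+)-c_\tau(z^-)\}.$$

We shall find $\tau\asymp\delta$ and a law $\Pi'$ with uniform $\xi$ such that $(\Pi,c_\tau)$ and $(\Pi',c_0)$ have the following properties.

(a) They give the same $E[\mu|\xi]$ and $E[\mu\mu^\top|\xi]$.

(b) For $j\ge1$, they give the same $E[1\{\text{type }j\}\,\omega\omega^\top|\xi_0,\dots,\xi_{j-2}]$.

(c) Their values of $E[1\{\text{type }0\}\,\omega\omega^\top]$ differ by $O(\delta)$.

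*Step 3: The dual inequality.* Let $q_\xi$ be any polynomial of degree at most two on $\mathbb R^3$, one for each $\xi$. Let $B_j$ be any symmetric bilinear form depending only on $\xi_0,\dots,\xi_{j-2}$, so that $B_0$ and $B_1$ are constant. With expectations taken under $\Pi$, put

$$f_\tau(\xi,j,\gamma^+,\gamma^-)=q_\xi(\mu_\tau)+B_j(\omega_\tau,\omega_\tau),\qquad N_\tau=E|f_\tau|+\delta|B_0|.$$

Denoting $\partial/\partial\tau$ by a dot, we claim that

$$E|\dot f_\tau|\le C_2N_\tau/\delta \tag{8}$$

for a constant $C_2$. We drop the subscript $\tau$ while proving this.

Let $S$ be the quadratic part of $q_\xi$, and put $R_j=S-B_j$ and $\varphi=q_\xi\circ c$. Then

$$f=\tfrac12\{\varphi(z^+)+\varphi(z^-)\}-R_j(\omega,\omega). \tag{9}$$

Let $m_j(\xi)=\max_{\gamma^\pm}|f(\xi,j,\gamma^+,\gamma^-)|$, so that $E[m_j]\lesssim N/\pi_j$. Taking $\gamma^+=\gamma^-$ shows that $|\varphi|\le m_j$ on $z_\xi+\sigma_jG$. Hence $|R_j(\omega,\omega)|\le2m_j$ on the square of that grid. The mixed derivatives of $R_j(\omega,\omega)$ are $-\tfrac12R_j(c^{(i)}(z^+),c^{(l)}(z^-))$. For $z,z'\in[z_\xi,z_\xi+\sigma_j]$ and $1\le i,l\le3$, the grid inequality gives

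$$|\varphi^{(i)}(z)|\lesssim m_j\sigma_j^{-i},\qquad|R_j(c^{(i)}(z),c^{(l)}(z'))|\lesssim m_j\sigma_j^{-i-l}. \tag{10}$$

Next consider $\kappa=S(c',c')$, which telescopes:

$$\kappa=R_J(c',c')+\sum_{j<J}b_j+B_0(c',c'),\qquad b_j=(B_{j+1}-B_j)(c',c')=(R_j-R_{j+1})(c',c').$$

The first expression for $b_j$ shows that this polynomial does not depend on $\xi_j$. The second, with (10), gives $|b_j(z_\xi)|\lesssim(m_j+m_{j+1})\sigma_j^{-2}$. As $\xi_j$ varies with the other labels fixed, $z_\xi$ runs through a translate of $\varepsilon_jG$. On $[z_\xi,z_\xi+\sigma_J]$, the grid inequality therefore yields

$$|b_j|+|b_j'|\lesssim\frac1{\varepsilon_j\sigma_j^2}\sum_{\xi_j\in G}(m_j+m_{j+1}).$$

We bound $R_J(c',c')$ and $\varphi$ by (10) with $j=J$. Taking suprema over $[z_\xi,z_\xi+\sigma_J]$ and using (7),

$$E\sup\Big\{|\kappa|+|\kappa'|+\sum_{i=1}^3|\varphi^{(i)}|\Big\}\lesssim N\sum_{j=0}^J\frac1{\pi_j\varepsilon_j\sigma_j^2}+|B_0|\lesssim\frac N\delta. \tag{11}$$

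Now $\dot\varphi=\nabla q_\xi\cdot\dot c$, and $\dot c$ is a bounded combination of $c',c'',c'''$. The chain rule gives

$$\nabla q_\xi\cdot c'=\varphi',\qquad\nabla q_\xi\cdot c''=\varphi''-2\kappa,\qquad\nabla q_\xi\cdot c'''=\varphi'''-3\kappa'.$$

Thus (11) bounds the derivative of the first term of (9). The derivative of $R_j(\omega,\omega)$ is

$$2R_j(\omega,\dot\omega)=\tfrac12\int_{z^-}^{z^+}\!\!\int_{z^-}^{z^+}R_j(c'(z),\dot c'(z'))\,dz\,dz'.$$

Expressing $\dot c'$ in the same basis and using (10), this is $O(m_j\sigma_j^{-2})$. Its expected absolute value is $\lesssim N\sum_j\sigma_j^{-2}\lesssim N/\delta$. This proves (8).

*Step 4: Matching.* Take $\tau=\delta\log2/C_2$. Since $N_\tau\le N_0+E|f_\tau-f_0|$, Gronwall's inequality and (8) give $E|f_\tau-f_0|\le N_0$. The quantity $E[f_\tau-f_0]$ is linear in $(q_\xi,B_j)$ and is bounded by $E|f_0|+\delta|B_0|$.

By the Hahn–Banach theorem, there are a function $\rho$ with $|\rho|\le1$ and a matrix $\Gamma$ with $|\Gamma|\le\delta$ such that

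$$E[f_\tau]=E[(1+\rho)f_0]+\langle\Gamma,B_0\rangle$$

for all $(q_\xi,B_j)$. Taking each $q_\xi$ constant and all $B_j=0$ gives $E[\rho|\xi]=0$. Hence $\Pi'=(1+\rho)\Pi$ is a probability law with uniform $\xi$. Varying $q_\xi$, $B_j$ and $B_0$ gives (a), (b) and (c), respectively.

*Step 5: Divergence.* Fix $k$ design points in the cube, and an outcome for each. Let $L_i$ be the probability of the $i$-th outcome given $X$. It is an affine function of $c(X(w_i))$, with gradient $a_i$, say. By (a), its mean $\bar L_i$ given the coarse labels is the same under both priors. Also $|L_i-\bar L_i|\lesssim\sigma_J$.

Expand $\prod_iL_i$ in the centered factors $L_i-\bar L_i$. A term has mean zero if some block contributes exactly one centered factor. The term with no centered factor has the same mean under both priors. Terms with at least three centered factors are $O(\sigma_J^3)$. They matter only on the event $E_*$ that one block contains three points or two blocks contain two each.

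For two points $i,l$ in one block, the covariance of $L_i$ and $L_l$ given the coarse labels is

$$a_i^\top\Big\{\mathrm{Var}(\mu|\xi)+\sum_j1\{i,l\text{ share a cube of fine generation }j\}\,E[1\{\text{type }j\}\,\omega\omega^\top|\xi]\Big\}a_l.$$

The first term agrees by (a). Let $D_j(\xi)=O(\sigma_j^2)$ be the difference between the two priors in the $j$-th summand. We must bound $E[D_j\prod_{i'\ne i,l}\bar L_{i'}]$.

For $j\ge1$, let $\mathcal C$ be the cube of coarse generation $j-1$ containing the pair. Condition on all coarse labels except those of $\mathcal C$ and its descendants. By (b), $D_j$ has conditional mean zero. For points outside $\mathcal C$, $\bar L_{i'}$ is then fixed. For points inside $\mathcal C$, it is fixed up to $O(\varepsilon_{j-1})$. The expectation therefore vanishes unless a third point lies in $\mathcal C$, and it is then $O(k\varepsilon_{j-1}\sigma_j^2)$.

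For $j=0$, every $\bar L_{i'}$ is constant up to $O(\varepsilon_0)$. By (c), the expectation is $O(k\delta)$.

Let $E_0$ be the event that two points share a cube of fine generation 0. For $j\ge1$, let $E_j$ be the event that two points share a cube of fine generation $j$ and a third lies in their cube of coarse generation $j-1$. By (7), the probabilities of any outcome under the two priors differ by at most

$$C_1^k\,\delta\Big\{\sum_{j=0}^J2^{0.7js}1(E_j)+2^{0.7Js}1(E_*)\Big\}. \tag{12}$$

Since $H_jh_j=2^{-j}Hh$ and $H_J=h_J$, given $k$ we have

$$\Pr(E_j)\lesssim k^32^{-jd}(h/H)^d,\qquad\Pr(E_*)\lesssim k^42^{-Jd}(h/H)^d.$$

As $0.7s<d/2$, Minkowski's inequality bounds the mean square of (12) by $C_1^k\delta^2(h/H)^d$.

The count $k$ is binomial with bounded mean, so $E[C_1^k]$ is bounded. Apply (4) and sum over the $O(n)$ cubes of coarse generation 0, whose outcomes are independent given the instruments. The divergence is $O(n\delta^2(h/H)^d)=O(a^6)$, which is small when $a$ is small. The two parameter values differ by $\tau\asymp a^3n^{-5s/(4s+d)}$. ∎
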